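# Discovery versus Verification: The Cost of Learning Chain-Reaction Mechanisms Adaptively

Claude

*Autonomous unpublished manuscript*

## Abstract

Discovering a mechanism takes at least as many experiments as checking a correct description of it. We determine how the two costs compare in chain-reaction systems, where objects can only be blocked and every execution is counted. The causal graph may be any directed acyclic graph, and objects fail with unknown probabilities. If a system of depth $h$ and in-degree $d$ can be verified in $\nu$ executions, then an adaptive algorithm that knows none of these quantities recovers it in $\tilde O(d^2h\nu)$ executions. Both $d$ and $h$ are $O(\nu)$. Up to logarithmic factors, discovery is therefore always polynomial in verification, and at most quadratic when the in-degree is bounded. Conversely, we construct systems of in-degree two that require $\tilde\Omega(h\nu)$ executions, including systems that require $\tilde\Omega(\nu^2)$. Our guarantees concern executions, not computation.

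**Keywords:** causal discovery, adaptive interventions, chain-reaction systems, verification, sample complexity

## 1. Introduction

In a safety interlock, a signaling cascade or a chain of software services, a component works only if its prerequisites do. An experimenter can usually disable components but cannot force them to work. Panayiotou and Şimşek (2026) modeled such *chain-reaction systems* by a monotone cascade, and showed how to recover a causal tree by blocking each of its $N$ objects in turn. They left two directions open: objects with several parents, and choosing interventions sequentially so as to use as few as possible.

We address the two together. The right meaning of "as few as possible" depends on the system, since a long chain and a shallow branching machine of the same size need very different numbers of executions. We therefore use the *verification cost* as a benchmark. This is the number of executions needed by someone who has been handed the correct blueprint and only has to confirm it. No valid discovery method can do better on any system.

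In the classical setting of interventional causal discovery, the cost of finding a graph is within a logarithmic factor of the cost of verifying it (Choo et al., 2022). Chain reactions have an obstacle of their own, which is that blocks mask one another. A verifier knows which blocks can share an execution. A learner who combines the wrong ones sees a stalled machine and learns little. It is not evident that the learner's cost is controlled by the verifier's at all.

We show that it is, and that for bounded in-degree the worst-case price of not having the blueprint is the depth of the system.

**Contributions.**

1. **A guarantee for every system.** One algorithm recovers any monotone cascade in $\tilde O(d^2h\nu)$ executions, with no knowledge of its structure or failure probabilities (Theorem 6). The number of objects enters only through its logarithm.
2. **A polynomial relation between discovery and verification.** The cost is $\tilde O(\nu^4)$ in general and $\tilde O(\nu^2)$ for bounded in-degree (Corollary 7).
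3. **A matching lower bound.** With two parents per object and no failures, neither the factor $h$ nor the exponent $2$ can be improved by more than logarithmic factors (Theorem 8).

## 2. Related Work

**Causal discovery in cascade models.** The closest work is Panayiotou and Şimşek (2026), whose structural equations we use. Their estimator applies to trees and spends $O(\log(N/\delta)/q)$ executions on each object, where $q$ is the least activation probability of a non-descendant. Akutsu et al. (2003) give worst-case bounds for Boolean networks when variables can be forced both off and on. Mazaheri et al. (2026) recover general graphs from $O(N^2)$ hard interventions. These bounds are polynomial in $N$ even for systems that are easy to verify.

**Instance-dependent guarantees for active discovery.** Squires et al. (2020) and Choo et al. (2022) developed the comparison between search and verification. The latter obtain a tight $O(\log N)$ ratio for single-variable interventions, assuming a known essential graph and unlimited samples per intervention. Elahi et al. (2024) and Xu and Zhang (2026) count individual samples, in discrete and linear-Gaussian models respectively. Their comparisons with instance-dependent lower bounds concern the limit of vanishing error probability. Our bounds hold at every confidence level, and the ratio we find can be polynomial in $N$.

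**Exact learning and certificates.** Verification cost is a statistical form of teaching dimension (Goldman and Kearns, 1995). Without failures, it is related to the least dimension of a Boolean cube that contains the ancestor order (Trotter, 1975). General conversions from certificates to learning algorithms lose about the logarithm of the number of hypotheses (Hegedüs, 1995), which here exceeds $N$. Kurz (2014) studies the analogous ratio for a single monotone function.

**Borrowed techniques.** We use the halving algorithm (Angluin, 1988; Littlestone, 1988) and random isolation (Valiant and Vazirani, 1986). Lemma 3 combines a greedy selection in the style of Kleitman and Winston (1982) with a random covering argument in the style of Alon (1986). Combining such greedy selections with a random sample is familiar from property testing (Blais and Seth, 2023). We justify reusing our sample by a description-length argument (Dwork et al., 2015). The lower bound is assembled from the standard example of order dimension theory (Dushnik and Miller, 1941).

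## 3. Problem Setup

### 3.1 Preliminaries

Let $G$ be a directed acyclic graph on $N\ge2$ objects. Write $\mathrm{Pa}(j)$ and $\mathrm{Anc}(j)$ for the parents and strict ancestors of $j$, and put $\mathrm{Anc}[j]=\mathrm{Anc}(j)\cup\{j\}$. The *level* of $j$ is the number of objects on a longest path ending at $j$. The *depth* $h$ is the largest level.

A set is *ancestral* if it contains the ancestors of its members. A member of a set is *maximal* if it has no strict descendant in the set. An ancestral set is determined by its maximal members.

### 3.2 Monotone Cascade Structural Causal Model

A *system* consists of $G$ and probabilities $\theta_j\in(0,1]$. Object $j$ is active when $X_j=1$, where
$$X_j=Z_j\prod_{i\in\mathrm{Pa}(j)}X_i,\qquad Z_j\sim\mathrm{Bernoulli}(\theta_j).$$
The $Z_j$ are independent across objects and executions. Write $\theta(P)=\prod_{i\in P}\theta_i$. Let $q_j=\theta(\mathrm{Anc}[j])$ be the observational activation probability of $j$, and let $q_{\min}=\min_jq_j$.

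### 3.3 Interventions and Data Collection

In each execution, or *episode*, the experimenter chooses any set $S$, applies $\mathrm{do}(X_S=0)$, and observes all of $X$. The choice may depend on earlier episodes. If $\Phi=\{i:Z_i=0\}$ denotes the unobserved set of failures, then
$$X_j=1\iff(S\cup\Phi)\cap\mathrm{Anc}[j]=\varnothing.\tag{1}$$

### 3.4 Learning Objective

By (1), only the ancestor relation of $G$ can be identified, and repeated single-object blocks do identify it. We therefore take $G$ to equal its transitive reduction, so that the parents of $j$ are the maximal members of $\mathrm{Anc}(j)$. Let $d=\max\{1,\max_j|\mathrm{Pa}(j)|\}$. The goal is to output $G$.

A *verifier* for a system is a randomized adaptive procedure, which may be designed with full knowledge of $(G,\theta)$. It must accept that system with probability at least $2/3$. It must accept any system on the same objects with a different ancestor relation with probability at most $1/3$. The **verification cost** $\nu$ is the smallest episode budget of a verifier.

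Consider any discovery algorithm that errs with probability at most $1/3$ on every system. If, on a given system, it outputs $G$ within $T$ episodes with probability at least $2/3$, then stopping it at time $T$ gives a verifier. Hence $T\ge\nu$.

The notation $\tilde O,\tilde\Omega$ hides powers of $\log(N\nu/\delta)$, where $\delta\in(0,1)$ is the allowed error probability.

## 4. Method

We learn the graph one level at a time. We first show that an efficient verifier yields a short list of blocking sets that pins down any one level. We then learn that level at nearly the same cost without knowing the list.

### 4.1 Certificates from Verification

Call a pair $(i,j)$ of distinct objects *relevant* if $i$ is a parent of $j$, or if neither is an ancestor of the other. Put $P_{ij}=\mathrm{Anc}[j]\setminus\{i\}$. Put $U_{ij}=\{i\}$ in the first case and $U_{ij}=\mathrm{Anc}[i]\setminus\mathrm{Anc}[j]$ in the second. A set *separates* $(i,j)$ if it misses $P_{ij}$ and meets $U_{ij}$.

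**Lemma 1 (Necessary observations).** *There is a random set $S$, independent of $\Phi$, such that $S\cup\Phi$ separates each relevant pair with probability at least $1/(3\nu)$. Moreover, each of $d$, $h-1$ and $1/q_{\min}$ is at most $3\nu$.*

*Proof.* Let $S$ be distributed as the set blocked in a uniformly random episode of an optimal verifier on the true system. Take any system with a different ancestor relation, and couple its noise with the true noise, independently across episodes. Run the verifier on both systems with the same internal randomness. The verdicts differ with probability at least $1/3$, and the runs agree until the two systems respond differently. By a union bound over episodes, their responses to $S$ differ with probability at least $1/(3\nu)$.

If $i$ is a parent of $j$, delete the single pair $(i,j)$ from the ancestor relation, which stays transitive. For any other relevant pair, add the edge $i\to j$. Keep the same noise. By (1), the responses differ only if $S\cup\Phi$ separates $(i,j)$. This proves the first claim.

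Separating an edge $i\to j$ means $(S\cup\Phi)\cap\mathrm{Anc}[j]=\{i\}$. These events are disjoint for the edges into one object, and also for the edges along one path. This bounds $d$ and $h-1$.

Finally, $q_{\min}$ is attained at a sink $j$. Remove its incoming edges, or add one if it has none, and replace $\theta_j$ by $\gamma$. The responses differ with probability at most $q_{\min}+\gamma$. Let $\gamma\to0$. ∎

**The one-level problem.** Let $B$ be the set of objects below some level, and suppose the graph on $B$ is known. Let $J$ be a nonempty set of objects on that level, called *targets*. We want to find $A_j=\mathrm{Anc}(j)\subseteq B$ for all $j\in J$. A *query* $S\subseteq B$ reports, for every target $j$ at once, whether $S$ meets $A_j$. Appendix C simulates queries by repeating episodes.

A *certificate* is a list $D_1,\dots,D_m\subseteq B$, with $m\ge1$, that has the following property. Whenever $j\in J$ and $i\in B$ is either outside $A_j$ or maximal in $A_j$, some $\kappa$ satisfies
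$$i\in D_\kappa\quad\text{and}\quad D_\kappa\cap A_j\subseteq\{i\}.\tag{2}$$

**Lemma 2 (Short certificates).** *If $q_j\le q$ for all $j\in J$, there is a certificate with $m=O(\nu q\log(2\nu)\log N)$.*

Appendix A gives the proof. The factor $q$ will pay for the repetitions needed to observe unreliable objects.

### 4.2 Estimation from Queries

Put $L=\lceil\log_2(2N/\delta)\rceil$ and $\eta=2^{-c_0L}$, where $c_0$ is a sufficiently large absolute constant. Give the objects distinct $L$-bit names.

**Reading intersections.** To *probe* $S$, query the $2L$ subsets of $S$ obtained by fixing one bit of the name. If $|S\cap A_j|\le1$, the answers determine $S\cap A_j$. Otherwise both answers are positive for some bit, which shows that $|S\cap A_j|\ge2$.

To *inspect* $S$, probe it, and for each $k=1,\dots,L$ also probe $O(L)$ random subsets that keep each element independently with probability $2^{-k}$. Suppose $s=|S\cap A_j|\ge2$. For the $k$ with $1/4<s2^{-k}\le1/2$, such a subset contains exactly one element of $S\cap A_j$ with probability at least $1/8$, and that element is uniform. Thus $O(L^3)$ queries reveal two distinct elements of $S\cap A_j$, except with probability $\eta$.

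**Guesses.** For each target we keep a family $\mathcal V_j$ of candidates for $A_j$. Initially it contains all ancestral subsets of $B$ with at most $d$ maximal members, so $|\mathcal V_j|\le(N+1)^d\le2^{dL}$. The *guess* $K_j$ consists of the objects that lie in more than half of the candidates. It is ancestral.

A *counterexample* is an element of the symmetric difference $K_j\triangle A_j$. Discarding the candidates that it contradicts at least halves $\mathcal V_j$. This can happen at most $dL$ times.

**Checklists.** The *checklist* of $j$ first lists $B\setminus K_j$, with descendants before ancestors, and then lists the maximal members of $K_j$. The guess is correct exactly when no entry is a counterexample. The *safe prefix* is the part of the checklist up to and including its first counterexample, or the whole checklist if there is none.

Every entry of the safe prefix is outside $A_j$ or maximal in $A_j$. Indeed, if $A_j\not\subseteq K_j$, the prefix ends at the first listed element of $A_j\setminus K_j$. Any descendant of that element lies outside $K_j$ and was listed earlier, so the element is maximal in $A_j$. If $A_j\subseteq K_j$, then any maximal member of $K_j$ that lies in $A_j$ is maximal in $A_j$.

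A set $S$ *checks* entry $i$ of target $j$ if $i\in S$ and $S\cap K_j\subseteq\{i\}$. The entry *passes* if $S\cap A_j=S\cap K_j$, in which case $i$ is not a counterexample. Probing $S$ decides whether the entry passes. If it does not pass, a successful inspection of $S$ supplies a counterexample.

### 4.3 Checking Many Guesses at Once

To check a guess we must leave its members unblocked. A guess that contains false ancestors can therefore obstruct the checks of other targets. The next lemma shows that serious obstruction is always due to a small number of objects.

Say that a set $F$ *catches* $j$ if $|F\cap A_j|\le1$ and $F$ meets $K_j\setminus A_j$. Probing $F$ then gives a counterexample for $j$.

**Lemma 3 (Dichotomy).** *Suppose there are $n$ targets and a certificate of size $m$. For any ancestral guesses and any integer $\Delta\ge1$, there is a set $C\subseteq J$ with the following properties.*

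1. *There are sets $F_1,\dots,F_m$ of total size at most $n/\Delta$ that together catch every target in $C$.*
2. *The safe prefixes of all targets outside $C$ can be checked by $M=16\Delta mL$ sets.*

*Proof.* Start with $C$ and all $F_\kappa$ empty. Suppose that for some $\kappa$ and some $i\in D_\kappa$, at least $\Delta$ targets $j\notin C$ satisfy
$$|D_\kappa\cap A_j|\le1\quad\text{and}\quad i\in K_j\setminus A_j.\tag{3}$$
Add $i$ to $F_\kappa$ and add these targets to $C$. Repeat, breaking ties by a fixed rule, until no such pair remains. There are at most $n/\Delta$ steps, and $F_\kappa\subseteq D_\kappa$. This proves the first property.

Assign each entry $i$ in the safe prefix of each $j\notin C$ to an index $\kappa$ satisfying (2). Call $(K_j\setminus\{i\})\cap D_\kappa$ the *shield* of this entry. By (2), the shield lies in $K_j\setminus A_j$.

A target contributes at most two distinct shields to an index $\kappa$. If $D_\kappa$ meets $A_j$, at most one entry can be assigned to $\kappa$. Otherwise all assigned entries are outside $A_j$. At most one of them is in $K_j$, since a safe prefix has at most one counterexample. The others share the shield $K_j\cap D_\kappa$. Because the greedy process has stopped, (3) now shows that each object lies in fewer than $2\Delta$ distinct shields of each index.

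Choose $\kappa$ uniformly, and select each of its distinct shields independently with probability $1/(4\Delta)$. Let $S$ be $D_\kappa$ with the selected shields removed. An entry $i$ is checked if its index is chosen, its shield is selected, and no shield containing $i$ is selected. This has probability at least $\frac1m\cdot\frac1{4\Delta}\cdot\frac12$. After $M$ independent draws, the expected number of unchecked entries is at most $N^2e^{-2L}<1$. ∎

### 4.4 Reconstruction Algorithm

The learner knows neither $C$, nor the lengths of the safe prefixes, nor the sets $F_\kappa$. Fix
$$\varepsilon=\frac1{8L},\qquad R=16L(dL+1)+1,\qquad \Delta=\Big\lceil\varepsilon^{-2}\big(R\ln(mN+1)+\ln(R/\eta)\big)\Big\rceil .$$

**The sweep.** This procedure deals with the first two unknowns. It has stages $k=L-1,\dots,0$. In stage $k$, repeat the following for as long as possible.

- Among the remaining targets not yet chosen in this stage, choose a group of at least $\varepsilon n/L$. Each must have at least $2^k$ entries left, and the next $2^k$ entries of all of them must be checkable by $M$ sets.
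- Inspect these sets, and delete the entries that pass. A target leaves the sweep if one of these entries does not pass.

A target whose checklist is empty also leaves, and is *certified*. A certified guess is always correct. Groups and sets are found by exhaustive search with fixed tie-breaking, which needs no queries.

**Lemma 4 (Progress of a sweep).** *A sweep makes at most $8L^3M$ inspections. If they succeed, all but at most $\varepsilon n$ of the participating targets outside $C$ are certified or receive a counterexample.*

*Proof.* Each of the $L$ stages chooses at most $L/\varepsilon$ groups, which gives the count.

Let $\rho_j$ be the number of entries left in the safe prefix of $j$. While $j$ remains in the sweep, $\rho_j\ge1$. Say that a remaining target $j\notin C$ is *missed* in stage $k$ if it has $\rho_j\ge2^k$ and is not chosen. Fewer than $\varepsilon n/L$ targets are missed in a stage, since otherwise they would form a further group by Lemma 3.

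Consider a target outside $C$ that is never missed. Initially $\rho_j<2^L$. By induction, after stage $k$ it has either left or has $\rho_j<2^k$. It has therefore left after stage $0$. ∎

**Finding the catching sets.** We first learn most of a random half of the targets, and then search for sets that catch many of those. The sets $F_\kappa$ have a short description. The random half therefore stays representative even though we consult it in every round.

> **Algorithm 1: Learn$(J)$, with parameters $m,d$**
>
> 1. Put $n=|J|$. If $n<\Delta$, put $W'=\varnothing$. Otherwise draw $W\subseteq J$ uniformly with $|W|=\lceil n/2\rceil$, and let $W'$ be the targets certified by Learn$(W)$.
> 2. Initialize $\mathcal V_j$ and mark $j$ uncertified for every $j\in J$, including the targets in $W'$.
> 3. Repeat for $R$ rounds:
>    - (a) Compute the guesses.
>    - (b) Choose $F_1,\dots,F_m$ of total size at most $n/\Delta$ to catch as many targets of $W'$ as possible. Probe them.
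>    - (c) Run the sweep on the uncertified targets.
>    - (d) Update the families $\mathcal V_j$ with the counterexamples from (b) and (c).
> 4. Return the certified targets and their guesses.

Step (b) is possible because $A_j$ is known for $j\in W'$. This knowledge is used nowhere else.

### 4.5 Theoretical Guarantees

**Theorem 5 (Learning one level).** *There is a randomized algorithm that always solves the one-level problem correctly and never makes more than $O(NL^{18})$ queries. If a certificate of size $m$ exists, it makes $O(d^2mL^{18})$ queries with probability at least $1-\delta/(2N)$. It is not given $m$ or $d$.*

**Theorem 6 (Sample complexity).** *There is an adaptive algorithm, given only $N$ and $\delta$, with the following guarantee on every system. With probability at least $1-\delta$, it outputs $G$ after*
$$O\big(d^2\,h\,\nu\,\log^2(2\nu)\,\log^{20}(2N/\delta)\big)$$
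*episodes.*

The proofs are in Appendices B and C.

**Corollary 7 (Discovery versus verification).** *Discovery takes $\tilde O(\nu^4)$ episodes on every system, and $\tilde O(\nu^2)$ when the in-degree is bounded. If every object fails with probability at least $p>0$, it takes $\tilde O(\nu/p^3)$.*

*Proof.* The first two claims follow from Lemma 1. For the third, $(1-p)^{|\mathrm{Anc}[j]|}\ge q_j\ge1/(3\nu)$, so $d,h\le\ln(3\nu)/p$. ∎

In particular, the algorithm is optimal up to logarithmic factors on every shallow system of bounded in-degree. The same holds on every system whose failure probabilities are bounded away from zero.

## 5. Hard Environments

We now build machines in which a verifier can work on all levels at once and a learner cannot.

### 5.1 Construction

Let $w=2^b\ge2$ and $1\le H\le w$. Put $a=3b+3$ and $Q=2^a=8w^3$. The machine is a grid of *cells* $(r,\ell)$, with rows $r\in\{0,1\}^b$ and columns $\ell\in\{1,\dots,H\}$. All $\theta_j$ equal $1$.

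Each cell has one parentless *source* $s(r,\ell,u)$ for every *label* $u\in\{0,1\}^a$. It also has a *funnel*, whose layers consist of one object for each binary string of length
$$a+b,\ \ a+b-1,\ \ \dots,\ \ a+1,\ \ a,\ \ a,\ \ a-1,\ \ \dots,\ \ 0,$$
respectively. Each object points to the object of the next layer whose string is a prefix of its own. The objects of the first layer are *inlets*. Those of the second layer of length $a$ are *ports*. The last object is the *outlet*.

The base graph $G_0$ has two further kinds of edge:

- The outlet of $(r,\ell-1)$ points to every inlet of $(r,\ell)$.
- The source $s(r',\ell,u)$ points to inlet $ur'$ of $(r,\ell)$, for every $r\ne r'$.

Thus, in $G_0$, blocking $s(r',\ell,u)$ stops port $u$ of column $\ell$ and all later funnels in every other row. It stops no funnel object in its own row.

Finally, choose a *hidden label* $u_{r\ell}$ for each cell. Add a *hidden edge* from the *hidden source* $s(r,\ell,u_{r\ell})$ to port $u_{r\ell}$ of the same cell. Let $\mathcal F_{w,H}$ be the family of resulting systems in which the hidden labels within each column are distinct. These systems have $d=2$, $h=\Theta(H\log w)$ and $N=\Theta(w^5H)$.

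### 5.2 Lower Bound

**Theorem 8 (The depth factor is necessary).** *Every system in $\mathcal F_{w,H}$ has $\nu\le w+O(H\log^2w)$. Suppose an algorithm, even one that knows $G_0$, recovers each of them within $T$ episodes with probability at least $2/3$. Then $T>wH/20$. In particular,*
$$T=\Omega(h\nu/\log^3N),\qquad\text{and for }H=w,\qquad T=\Omega(\nu^2/\log^4N).$$

Appendix D gives the proof.

**Key takeaways.** A verifier clears a whole row in one episode by blocking all of its sources except the hidden ones. It confirms a whole column in one episode by blocking exactly the hidden ones. A learner who tries a row sees only the first hidden edge it triggers, since that edge stops the rest of the row. A learner who tries a column can test each label in only one row. Either way, it finds only a constant number of hidden edges per episode on average.

## 6. Discussion and Limitations

**Dependence on in-degree.** For bounded in-degree, Theorems 6 and 8 show that the exponent relating discovery to verification is exactly $2$. For unrestricted in-degree they place it between $2$ and $4$. We do not know its value there.

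**Computation.** The algorithm searches exhaustively for blocking sets, and its logarithmic factors are large. It settles how many episodes are needed but is not a practical procedure. The lower bound holds whatever the computational power of the learner.

**Size of interventions.** Both learner and verifier may block arbitrary sets. We have not determined the ratio when the size of a blocked set is limited.

**Structural assumptions.** Every object requires all of its parents, and activations are observed without error. Alternative triggers or noisy labels invalidate (1) and would need further ideas.

## Appendix A. Proof of Lemma 2 (Short certificates)

A verifier may rely on spontaneous failures, so we imitate them by deliberate blocks at a lower rate. Put $\lambda=\log_2(2/q_{\min})$, so that $1\le\lambda\le\log_2(6\nu)$. Take $S$ from Lemma 1. Independently, let $\Phi'$ contain each object $v$ independently with probability $1-\theta_v^{1/\lambda}$.

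Fix $j\in J$ and $i\in B$ that is outside $A_j$ or maximal in $A_j$. Since $i$ has lower level than $j$, the pair is relevant. Write $P=P_{ij}$ and $U=U_{ij}$, and let $g(S)=\Pr(S\cup\Phi\text{ meets }U\mid S)$. The sets $P$ and $U$ are disjoint, so Lemma 1 says that
$$\theta(P)\,\mathbb E\big[\mathbf 1\{S\cap P=\varnothing\}\,g(S)\big]\ge\frac1{3\nu}.$$

The set $\Phi'$ misses $P$ with probability $\theta(P)^{1/\lambda}\ge q_{\min}^{1/\lambda}\ge1/2$. Concavity gives $1-x^{1/\lambda}\ge(1-x)/\lambda$ on $[0,1]$. Hence, given $S$, the set $S\cup\Phi'$ meets $U$ with probability at least $g(S)/\lambda$. It follows that
$$\Pr\big(S\cup\Phi'\text{ separates }(i,j)\big)\ge\frac1{6\lambda\nu\,\theta(P)}.$$

We have $\theta(P)\le2q$ unless $i$ is a parent of $j$ with $\theta_i<1/2$. In that exceptional case, $\Phi'$ alone separates the pair with probability at least $1/(4\lambda)$. This is at least $1/(12\lambda\nu q)$, because $3\nu q\ge1$. Let $\Gamma$ be $S\cup\Phi'$ or $\Phi'$, each with probability $1/2$. In all cases, $\Gamma$ separates $(i,j)$ with probability at least $1/(24\lambda\nu q)$.

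Let $D=\{v\in B:\Gamma\cap\mathrm{Anc}[v]\ne\varnothing\}$, and suppose that $\Gamma$ separates $(i,j)$. Then $i\in D$, since $U\subseteq\mathrm{Anc}[i]$. If $v\in D\cap A_j$, then $\Gamma$ meets $\mathrm{Anc}[v]\subseteq\mathrm{Anc}[j]$, which it can do only at $i$. So $i\in\mathrm{Anc}[v]$. Then $i$ is in $A_j$, hence maximal in it, and $v=i$. Thus $D$ satisfies (2).

There are at most $N^2$ pairs. Therefore $\lceil48\lambda\nu q\ln N\rceil+1$ independent copies of $D$ form a certificate with positive probability. ∎

## Appendix B. Proof of Theorem 5 (Learning one level)

First suppose that Algorithm 1 is run with valid parameters $m,d\le N$, and fix a certificate.

**The sample stays representative.** Consider a call with $n\ge\Delta$. Draw in advance the random subsets of $B$ that its own inspections will use, and condition on them. They are independent of $W$.

The sample affects the rounds of this call only through the lists $(F_1,\dots,F_m)$ chosen in step (b). The guesses in a round, and hence the set $C$ of Lemma 3, are therefore determined by the lists chosen in earlier rounds. There are at most $(mN+1)^{n/\Delta}$ possible lists per round. So every set $C$ that arises belongs to a family, not depending on $W$, of at most $R(mN+1)^{Rn/\Delta}$ sets.

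For a fixed $C$, Hoeffding's (1963) inequality for sampling without replacement gives
$$\Pr\left(\frac{|C\cap W|}{|W|}<\frac{|C|}n-\varepsilon\right)\le e^{-2\varepsilon^2|W|}\le e^{-\varepsilon^2n}.$$
By the choice of $\Delta$, the union bound over the family is at most $R(\eta/R)^{n/\Delta}\le\eta$. Except with probability $\eta$, every round therefore satisfies
$$|C\cap W|\ge\big(|C|/n-\varepsilon\big)|W|.\tag{4}$$

**A call certifies at least half of its targets.** Assume that (4) holds in all calls and that all inspections succeed. We show that a call of recursion depth $t$ leaves at most $4\varepsilon tn$ targets uncertified, where $t=1$ means $n<\Delta$. Put $\beta=4\varepsilon(t-1)$. If $t>1$, induction gives $|W\setminus W'|\le\beta|W|$.

Say that a target *advances* in a round if it becomes certified or receives a counterexample. Each target advances at most $dL+1$ times. Consider a round that starts with more than $(\beta+4\varepsilon)n$ uncertified targets.

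- If $|C|\le(\beta+2\varepsilon)n$, more than $\varepsilon n$ targets advance, by Lemma 4.
- Otherwise $C\neq\varnothing$, which forces $n\ge\Delta$. By (4), $|C\cap W'|\ge\varepsilon|W|\ge\varepsilon n/2$. The list from Lemma 3 catches all these targets, so the list chosen in step (b) catches at least as many. Each caught target advances.

If all $R$ rounds started this way, there would be at least $R\varepsilon n/2>(dL+1)n$ advances, which is impossible. This completes the induction.

Since $t\le L$, a call leaves at most $n/2$ targets uncertified. Calling Algorithm 1 a total of $L$ times, each time on the targets still uncertified, certifies all of them.

**Cost.** We have $R=O(dL^2)$, $\Delta=O(dL^5)$ and $M=O(dmL^6)$. By Lemma 4, a round costs $O(dmL^{12})$ queries. There are at most $L^2$ calls, counting recursive ones, so the total is $O(d^2mL^{16})$.

**Unknown parameters.** This cost bound holds whether or not the parameters are valid, and so does the correctness of certified guesses. If some $\mathcal V_j$ becomes empty, use the empty guess.

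Try the at most $L^2$ pairs $(m',d')$ of powers of two with $m'd'^2\le N$, in increasing order of $m'd'^2$. Stop when all targets are certified. If that never happens, query every singleton of $B$. This procedure is always correct and makes $O(NL^{18})$ queries.

Rounding the true parameters up gives a valid pair with $m'd'^2\le8md^2$. If this pair is not on the list, then $N<8md^2$ and the claimed bound holds. Otherwise its attempt succeeds unless one of $O(N^2L^{16})$ events of probability at most $\eta$ occurs. Since $2^L\ge2N/\delta$, their total probability is at most $\delta/(2N)$ for large $c_0$. The attempts up to that point cost $O(d^2mL^{18})$ queries. ∎

## Appendix C. Proof of Theorem 6 (Sample complexity)

**Activation probabilities.** Run unblocked episodes until every object has been active $k=\Theta(L)$ times. Let $t_j$ be the time of the $k$-th activation of $j$. By Chernoff bounds, $k/t_j\in[q_j/2,2q_j]$ except with probability $\eta$ per object. Let $p_j$ be the largest integer power of two not exceeding $k/(2t_j)$. Then $q_j/8<p_j\le q_j$. By Lemma 1, this step takes $O(\nu L)$ episodes, and the $p_j$ take $O(\log(2\nu))$ distinct values.

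**Simulating queries.** Consider the objects with $p_j\ge p$. Block $S$ for $\lceil\ln(1/\eta)/p\rceil$ episodes, and declare that $S$ misses $\mathrm{Anc}[j]$ if $j$ is ever active. By (1), each answer is wrong with probability at most $\eta$.

**Finding the next level.** Suppose the lower levels $B$ are known. Query the $2L$ subsets of the complement of $B$ obtained by fixing one bit of the name. An object $j\notin B$ has a strict ancestor outside $B$ exactly when one of these sets omits $j$ and meets $\mathrm{Anc}[j]$. The objects outside $B$ with no such ancestor form the next level. This takes $O(\nu L^2)$ episodes per level.

**Learning the level.** For each value $p$, apply Theorem 5 to the objects of this level with $p_j=p$. Lemma 2, with $q=8p$, gives a certificate of size $m=O(\nu pL\log(2\nu))$. The number of episodes is therefore
$$O(d^2mL^{18})\cdot O(L/p)=O\big(d^2\nu L^{20}\log(2\nu)\big).$$
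Summing over the values of $p$ and the $h$ levels gives the stated bound. The output is the transitive reduction of the ancestor relation found.

**Error probability.** Given accurate estimates $p_j$, compare the actual run with one in which all queries are answered correctly. The latter solves at most $N$ one-level problems, so its cost bounds fail with total probability at most $\delta/2$. It always makes $O(N^2L^{18})$ queries, each with at most $N$ answers. The two runs agree until the first wrong answer. Estimation and simulation thus fail with total probability $O(N^3L^{18}\eta)$, which is at most $\delta/2$ for large $c_0$. ∎

## Appendix D. Proof of Theorem 8 (The depth factor is necessary)

### D.1 Verification

A *tier* is either the set of all sources in one column, or the union of corresponding layers of the $w$ funnels in one column. Name the source $s(r,\ell,u)$ by the string $ur$. Name a funnel object by its row followed by its string. We use three kinds of blocking set:

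- **Bit tests:** for each tier, position and bit value, the objects of the tier whose names have that value in that position.
- **Column tests:** for each column, its hidden sources.
- **Row tests:** for each row, its sources that are not hidden.

There are $w+O(H\log^2w)$ tests. We claim that they have two properties:

- **(a)** If $i\notin\mathrm{Anc}[j]$, some test contains $i$ and misses $\mathrm{Anc}[j]$.
- **(b)** If $i\to j$ is an edge, some test meets $\mathrm{Anc}[j]$ exactly in $i$.

Suppose first that $i$ is a funnel object. The part of its tier inside $\mathrm{Anc}[j]$ is either empty or consists of all names with a given prefix. So a bit test gives (a). For an edge $i\to j$, that part is $\{i\}$ or a pair of names differing in the last bit. So a bit test gives (b).

Now let $i=s(r',\ell,u)$. If $j$ is a source or lies in an earlier column, then $\mathrm{Anc}[j]$ contains at most one object of this tier, and a bit test gives (a). If $j$ is a funnel object of column $\ell$ with string $\sigma$, all its ancestors in this tier have names beginning with $\sigma$. A bit test then gives (a), unless $\sigma$ is a prefix of $ur'$.

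In the remaining cases, $j$ is a funnel object that either has such a string $\sigma$ or lies in a later column. If its row is not $r'$, then $i$ is its ancestor and there is nothing to prove. So let its row be $r'$.

- If $i$ is not hidden, the row test gives (a).
- If $i$ is hidden and is not an ancestor of $j$, then $j$ is a strict ancestor of port $u$ within the funnel of $(r',\ell)$. Its ancestors among the sources of column $\ell$ have label $u$ and belong to other rows. None of them is hidden, because the hidden labels in a column are distinct. The column test gives (a).

For (b), an inlet has at most one ancestor among the sources of its column, so a bit test handles each edge into an inlet from a source. All ancestors of port $u$ among the sources of its column have label $u$, so the column test handles each hidden edge. This proves the claim.

The verifier runs every test once, together with one unblocked episode. It accepts if all outcomes are as predicted, so it always accepts the true system.

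Consider an alternative system. If it has an ancestor pair that $G$ lacks, (a) makes the verifier reject. Otherwise its ancestor relation omits some edge $i\to j$ of $G$. In the test from (b), object $j$ is then active with the same probability $q'$ as in the unblocked episode. Acceptance requires $j$ to be inactive in the first and active in the second. This has probability $q'(1-q')\le1/4$. Hence $\nu\le w+O(H\log^2w)$.

### D.2 Discovery

Draw all hidden labels independently and uniformly. They are distinct within every column except with probability at most $Hw^2/(2Q)\le1/16$. An algorithm as in the theorem, stopped after $T$ episodes, therefore outputs all the labels correctly with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. We show that this probability is at most $1/2$ if $T\le wH/20$. We may fix the algorithm's random bits.

**What an episode can reveal.** Given a blocked set $S$, call label $u$ *exposed* in a cell if the cell's source with label $u$ is in $S$ and its port $u$ would be active under $S$ in $G_0$. This depends only on $S$. A cell is *hit* if its hidden label is exposed. It is *found* if it is the earliest hit cell in its row.

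Deleting the hidden edge of a cell changes the outcome only if that cell is found. Indeed, sources have no parents, so the edge matters only if its source is blocked. It also has no effect if its port is stopped anyway, either in $G_0$ or by an earlier hit in the same row.

If $S$ contains no source, nothing is exposed. Otherwise let $\ell$ be the first column with a blocked source. Call the first row with a blocked source in that column the *leading row*. All ports of the other rows beyond column $\ell$ are stopped in $G_0$. Within column $\ell$, each label is exposed in at most one row, because two blocked sources with the same label stop each other's ports.

Call an exposure *secondary* if it is outside the leading row. We have shown that an episode has at most $Q$ secondary exposures. It also finds at most one cell in its leading row.

**Lucky cells.** Call a cell *lucky* in either of the following cases:

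- It is never found, yet its label is output correctly.
- It is first found through a secondary exposure, and it has at most $Q/4$ secondary exposures in the whole run.

Fix a cell and condition on all the other hidden labels. Consider the reference run in which this cell has no hidden edge. This run does not depend on the cell's label, and the real run blocks the same sets up to and including the episode in which the cell is first found.

In the first case, the label equals the one output by the reference run. In the second, it occurs among the cell's first $Q/4$ secondary exposures in the reference run. The cell is therefore lucky with probability at most $1/Q+1/4\le3/8$.

**Counting.** At most $T$ cells are ever found in a leading row. At most $4T$ cells have more than $Q/4$ secondary exposures. If the output is correct, every other cell is lucky. For $T\le wH/20$, a correct output thus requires at least $3wH/4$ lucky cells. Their expected number is at most $3wH/8$, so Markov's inequality bounds the probability of success by $1/2$.

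Hence $T>wH/20$. The last two bounds in the theorem follow from $h=O(H\log w)$, $\nu=O(w\log^2w)$ and $\log N=\Theta(\log w)$. ∎
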